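# Description Complexity of Arbitrary Estimators: General Parametric Sets and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of bounding the error of an estimate using only the data which produced it. The minimum description complexity (MDC) method of Beheshti provides such bounds without assuming that the true model is in the model set. Its calculation is for least-square estimates in fixed linear subspaces and for Gaussian noise.

We treat arbitrary measurable estimators, with independent observations from a known family. Under an overlap condition on the family and an approximation condition on the loss, we find the exact limiting length of the shortest uniformly valid confidence interval for the realized loss. The length is given by a formula which involves one observation only. Estimators which act separately on each observation are asymptotically the worst case.

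Two criteria follow. For compact, continuous families with positive densities, the description complexity of every estimator can be estimated consistently if and only if mixtures of the family are identifiable. For signals of unrestricted amplitude in IID noise, with finite variance and a density positive on the line or a half-line, the reconstruction error of every estimator can be estimated consistently if and only if the characteristic function of the noise has no simple real zero. The positive results are existence theorems. They give neither a rate nor an efficient algorithm.

## 1 Introduction

A fitted model is of limited use without a statement of its quality. Often there is a single record of data, and it has to serve both for fitting and for evaluation. The more freely the fitting procedure searches, the less the residual says about the error. It is therefore natural to ask how much information about the error remains in the data when the procedure is unrestricted.

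Beheshti [3] answers this question for least-square estimates in a fixed subspace and white Gaussian noise. Theorems 4.3.2 and 6.2.1 of that thesis convert the observed output error into probabilistic bounds on the estimation error, and the bounds are used to compare model sets. The thesis suggests that non-Gaussian noise can be handled as well (Section 5.1). It leaves more general parametric sets as an open problem (Chapter 7).

We address both questions and also remove the restriction on the estimator. One obstacle to quality evaluation is evident. Two distributions of the unknown parameter may generate almost the same distribution of a single observation, and yet give different risks to some scalar rule. Our main theorem shows that, under two assumptions stated in Section 3.1, this is asymptotically the only obstacle. It also determines the exact size of the resulting uncertainty.

For additive noise the answer depends on the multiplicity of the zeros of the characteristic function. Bounds of vanishing length exist for every estimator under Laplace, logistic or gamma noise. They do not exist under Gaussian noise plus an independent uniform error, however small that error is. They exist again if the uniform error is replaced by a triangular one.

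Section 2 reviews the existing methods. Section 3 proves the main theorem. Section 4 applies it to general parametric sets and Section 5 to signal denoising. Section 6 concludes, and the appendices contain the proofs of the lemmas.

## 2 Background: Quality Evaluation Methods

### 2.1 Unbiased Risk Estimation

Stein [14] gives an unbiased risk estimate for weakly differentiable estimators in Gaussian noise. Bellec and Zhang [4] calculate its mean-square distance from the realized loss. This distance involves the Jacobian of the estimator, so the result requires smoothness.

There are extensions to infinitely divisible noise [1], to noise with a Stein kernel [6], and to more general observation models [13]. For additive noise the formula in [13] divides by the characteristic function. An unbiased estimate alone does not provide a confidence interval, since its fluctuation must also be controlled.

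### 2.2 Methods for Arbitrary Estimators

The coupled bootstrap [9] applies to any estimator in Gaussian noise, but its target is the risk at a higher noise level. Baraud, Giraud and Huet [2] select among arbitrary estimators in Gaussian noise. Their bound has a multiplicative constant and depends on approximating linear spaces.

Ordentlich [10] shows that the standard loss estimate can fail for unrestricted denoisers. For the binary symmetric channel he uses randomization to match the expected loss of the better of two denoisers.

Gao and Jiao [7, Proposition 5.1] show that, in $N$-dimensional Gaussian noise, the worst-case expected squared Frobenius norm of the posterior covariance is of order $N^{3/2}$. Consistent loss estimation in Gaussian noise follows from this bound by a minimax argument, and we do not claim that special case.

### 2.3 Discussion

To our knowledge, these works do not determine for which observation models the realized loss of every estimator can be evaluated, or what accuracy is possible when consistency fails. These are the questions answered here.

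Several of our tools are known. The quantity (3.2) below is a modulus of continuity of the type used for separable functionals by Polyanskiy and Wu [12], and our lower bound is Le Cam's two-point argument. Lemma 2 uses a small random perturbation of the data, in the spirit of [10]. Lemma 3 is the pinning lemma of Montanari [8], also due to Raghavendra and Tan. Lemma 4 is a simple case of the Beurling–Pollard theorem on spectral synthesis [11]. We prove all the lemmas. The new step is the reduction of an arbitrary estimator to a problem with one observation, with no loss in the constant.

## 3 New Quality Evaluation Method

### 3.1 Problem Statement

Let $\{P_\vartheta:\vartheta\in\Theta\}$ be a known family of distributions on $\mathcal Y$, with jointly measurable densities $p_\vartheta$ relative to a σ-finite measure. The data $Y=(Y_1,\dots,Y_N)$ has independent coordinates $Y_i\sim P_{\theta_i}$. The vector $\theta\in\Theta^N$ is unknown and arbitrary.

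An *estimator* is any measurable map $a:\mathcal Y^N\to\mathcal A^N$, where $\mathcal A$ is a compact metric space. Its realized loss is

$$T=\frac1N\sum_{i=1}^N\ell(\theta_i,Y_i,a_i(Y)). \tag{3.1}$$

The function $\ell$ is measurable and is continuous in its last argument. The goal is an interval, calculated from $Y$ and from knowledge of the map $a$, which contains $T$ with high probability for every $\theta$.

**Assumption 1 (overlap).** There are a Markov kernel $K$ on $\mathcal Y$ and a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, for which the following holds for every $\vartheta$. Let $X,X^*$ be independent with law $P_\vartheta$, and draw $X'$ from $K(X,\cdot)$. Then

$$\Pr(X'\in B)\le\omega(\Pr(X\in B)),\qquad \Pr((X,X^*)\in B')\le\omega(\Pr((X,X')\in B'))$$

for all measurable $B\subset\mathcal Y$ and all symmetric measurable $B'\subset\mathcal Y^2$.

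**Assumption 2 (finite approximation).** For every $\epsilon>0$ there are a measurable finite-valued map $\xi(\vartheta,y)$ and functions $c(j,\cdot)$, continuous on $\mathcal A$, such that

$$\sup_\vartheta E_\vartheta\sup_{b\in\mathcal A}\big|\ell(\vartheta,X,b)-c(\xi(\vartheta,X),b)\big|\le\epsilon .$$

Both assumptions are verified for our applications in Sections 4 and 5.

### 3.2 Ambiguity of a Single Observation

For a finite measure $\pi$ on $\Theta$ and a measurable scalar rule $d:\mathcal Y\to\mathcal A$, write

$$P_\pi=\int P_\vartheta\,\pi(d\vartheta),\qquad r(\pi,d)=\int E_\vartheta\,\ell(\vartheta,X,d(X))\,\pi(d\vartheta).$$

**Definition 3.1** The *ambiguity* of the model is

$$\Gamma=\lim_{\epsilon\downarrow0}\ \sup\big\{r(\pi,d)-r(\pi',d):\ \|P_\pi-P_{\pi'}\|_1\le\epsilon\big\}. \tag{3.2}$$

The supremum is over probability measures $\pi,\pi'$ and scalar rules $d$, and $\|\cdot\|_1$ is the $L^1$ distance of the densities. Under Assumption 2 we have $0\le\Gamma<\infty$.

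**Lemma 1** Let $|\ell|\le C$. For each $\beta>0$ there is a constant $C_\beta$ such that, for all finite nonnegative measures $\rho,\rho'$ and all rules $d$,

$$r(\rho,d)-r(\rho',d)\le(\Gamma+\beta)\rho(\Theta)+C_\beta\|P_\rho-P_{\rho'}\|_1 .$$

**Proof** In Appendix A.1. ◇

### 3.3 Properties of the Posterior Distribution

In this section $\theta$ has a finitely supported prior on $\Theta^N$, with any dependence among its coordinates. Let $J$ be an independent uniform index in $\{1,\dots,N\}$. Let $Y^*$ be obtained from $Y$ by replacing $Y_J$ with a fresh observation from $P_{\theta_J}$.

**Lemma 2** Let Assumption 1 hold. Let $\Phi(\theta,y)$ take values in a Euclidean space of any dimension, with $\|\Phi\|\le2$. Suppose that changing $y_i$ changes $\Phi$ by at most $\gamma_i$, and put $\gamma=\frac1N\sum_i\gamma_i$. Define $m(y)=E[\Phi(\theta,Y)\mid Y=y]$, with $m=0$ where the density of $Y$ vanishes. Then

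$$E\|m(Y^*)-m(Y)\|\to0\qquad\text{as }N\to\infty\text{ and }\gamma\to0,$$

uniformly in the prior and in $\Phi$.

**Proof** In Appendix A.2. ◇

**Lemma 3** Let $\xi_1,\dots,\xi_N$ be random variables with values in $\{1,\dots,k\}$. Let $V\in\mathbb R^{Nk}$ be the unit vector with entries $1\{\xi_i=j\}/\sqrt N$. For each $\eta>0$ there is a nonrandom set $S$ with $|S|\le\eta^{-2}$ and

$$E\|\operatorname{Cov}(V\mid Y,\xi_S)\|_F^2\le\eta^2 .$$

**Proof** In Appendix A.3. ◇

### 3.4 Probabilistic Upper and Lower Bounds

**Theorem 3.4** Let Assumptions 1 and 2 hold.

(i) There is a sequence $\epsilon_N\to0$, depending only on the family and the loss, such that every estimator has a statistic $g(Y)$ with

$$\inf_{\theta\in\Theta^N}\Pr\nolimits_\theta\Big(g(Y)-\frac\Gamma2-\epsilon_N\le T\le g(Y)+\frac\Gamma2+\epsilon_N\Big)\ge1-\epsilon_N .$$

(ii) There are estimators of the form $a_i(Y)=d_N(Y_i)$ such that, for every $L<\Gamma$ and all intervals $I_N(Y)$,

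$$\limsup_{N\to\infty}\ \inf_{\theta\in\Theta^N}\Pr\nolimits_\theta\big(T\in I_N(Y),\ |I_N(Y)|\le L\big)\le\frac12 .$$

Therefore, at every fixed confidence probability in $(1/2,1)$, the optimal length for the worst estimator converges to $\Gamma$.

**Proof of (i)** By the Markov inequality it is enough to show that

$$\sup_a\ \inf_g\ \sup_\theta E_\theta\big(|T-g(Y)|-\Gamma/2\big)_+\to0. \tag{3.3}$$

*Step 1: Reduction to a finite loss.* Fix $\epsilon$ and take $\xi,c$ from Assumption 2. Round the actions to a finite subset of $\mathcal A$, changing $c$ by at most $\epsilon$. Replace $\ell$ by $c$, and $\mathcal A$ by this subset. This changes $T$ by at most $2\epsilon$ in mean, and the new ambiguity is at most $\Gamma+2\epsilon$.

Since $\epsilon$ is arbitrary, we may assume from here that $\mathcal A$ is finite and that

$$T=\frac1N\sum_i c(\xi_i,a_i(Y)),\qquad \xi_i=\xi(\theta_i,Y_i)\in\{1,\dots,k\},\qquad |c|\le C.$$

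*Step 2: Reduction to a prior.* Take a probability measure equivalent to the dominating measure on $\mathcal Y^N$. In its $L^2$ space, the statistics with $|g|\le C$ form a convex, weakly compact set. For each $\theta$ the expectation in (3.3) is convex and norm continuous on this set, and hence weakly lower semicontinuous.

We use the minimax theorem [5]: for lower semicontinuous convex functions on a compact convex set, the minimum of their supremum equals the supremum of the minima of their finite convex combinations. It is therefore enough to find a suitable $g$ for each finitely supported prior. All $o(1)$ terms below are uniform in the prior and the estimator.

*Step 3: Reduction to finitely many states.* For $b\in\mathcal A^N$ let $v(b)$ have entries $c(j,b_i)/\sqrt N$. With $V$ as in Lemma 3,

$$T=\langle v(a(Y)),V\rangle,\qquad \|v(b)\|^2\le kC^2 .$$

Fix $\eta>0$, take $S$ from Lemma 3, and put $U=\xi_S$. The number of values of $U$ is at most $R=k^{\lceil\eta^{-2}\rceil}$, which does not depend on $N$. Define the following functions of $Y$:

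$$\lambda_u=\Pr(U=u\mid Y),\qquad M_u=E[V1\{U=u\}\mid Y],\qquad T_u=\frac{\langle v(a(Y)),M_u\rangle}{\lambda_u}.$$

The last is used only when $\lambda_u>0$. Since $T_U=E[T\mid Y,U]$, Lemma 3 gives

$$E(T-T_U)^2\le kC^2\,E\|\operatorname{Cov}(V\mid Y,U)\|_F\le kC^2\eta. \tag{3.4}$$

*Step 4: The distance between two states.* Fix two values $u,u'$ and define

$$F_{u,u'}(Y)=\max_{b\in\mathcal A^N}\big\langle v(b),\lambda_{u'}M_u-\lambda_uM_{u'}\big\rangle-\Gamma\lambda_u\lambda_{u'} .$$

Write $F=F_{u,u'}$, and let $b^\circ(Y)$ be a measurable maximizer. We claim that

$$E(F_+)^2=o(1). \tag{3.5}$$

Introduce two bounded nonnegative functions of $(\theta,Y)$:

$$s=F_+\lambda_{u'}1\{U=u\},\qquad s'=F_+\lambda_u1\{U=u'\}.$$

They satisfy

$$E[s\mid Y]=E[s'\mid Y]=F_+\lambda_u\lambda_{u'} . \tag{3.6}$$

Averaging over $J$ and conditioning on $Y$ gives

$$E\big[(s-s')\,c(\xi_J,b^\circ_J(Y))\big]=E\big[F_+(F+\Gamma\lambda_u\lambda_{u'})\big]=E(F_+)^2+\Gamma\,Es. \tag{3.7}$$

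Next we remove the dependence of $s$ and $s'$ on $Y_J$. Apply Lemma 2 to $\Phi=(1\{U=u\},V1\{U=u\})$, and similarly for $u'$. Here $\gamma\le\sqrt{2/N}+4|S|/N$.

The function $F$ is Lipschitz in $(\lambda_u,\lambda_{u'},M_u,M_{u'})$, with a constant independent of $N$. Also, $U$ is unchanged by the resampling unless $J\in S$. Let $s_*,s'_*$ be the functions $s,s'$ evaluated at $(\theta,Y^*)$. It follows that

$$E|s_*-s|+E|s'_*-s'|=o(1). \tag{3.8}$$

Let $\mathcal G$ be generated by $J$ and $(Y_i)_{i\ne J}$. Define the finitely supported random measures

$$\rho(B)=E[s_*1\{\theta_J\in B\}\mid\mathcal G],\qquad \rho'(B)=E[s'_*1\{\theta_J\in B\}\mid\mathcal G].$$

Given $(\theta,J,Y^*)$, the observation $Y_J$ has law $P_{\theta_J}$. This has two consequences. First, by (3.6) and (3.8),

$$E\|P_\rho-P_{\rho'}\|_1=E\big|E[s_*-s'_*\mid Y,J]\big|=o(1).$$

Second, given $\mathcal G$, regard $b_J^\circ(Y)$ as a scalar rule $d$ applied to $Y_J$. Then

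$$r(\rho,d)-r(\rho',d)=E\big[(s_*-s'_*)\,c(\xi_J,b^\circ_J(Y))\mid\mathcal G\big].$$

Apply Lemma 1, take expectations and use (3.8) again. The left side of (3.7) is then at most $(\Gamma+\beta)Es+o(1)$. Hence $E(F_+)^2\le\beta Es+o(1)$. Since $s$ is bounded and $\beta>0$ is arbitrary, (3.5) follows.

*Step 5: The statistic.* Fix $0<\tau<1/R$. Among the values $T_u$ with $\lambda_u\ge\tau$, let $g(Y)$ be the midpoint of the largest and the smallest. Any two of these values satisfy

$$T_u-T_{u'}\le\Gamma+\tau^{-2}(F_{u,u'})_+ .$$

Moreover $\Pr(\lambda_U<\tau)\le R\tau$. With (3.4) we obtain

$$E\big(|T-g|-\Gamma/2\big)_+\le C\sqrt{k\eta}+2CR\tau+\tau^{-2}\sum_{u,u'}E(F_{u,u'})_+ .$$

Let $N\to\infty$, then $\tau\to0$, and then $\eta\to0$. This proves (3.3). ◇

**Proof of (ii)** By (3.2), choose $\pi_N,\pi_N',d_N$ with

$$\|P_{\pi_N}-P_{\pi_N'}\|_1\le N^{-2},\qquad r(\pi_N,d_N)-r(\pi_N',d_N)\ge\Gamma-1/N .$$

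Draw the coordinates of $\theta$ independently, either all from $\pi_N$ or all from $\pi'_N$. The two laws of $Y$ are within $1/N$ in $L^1$.

By Assumption 2, $T$ is an average of bounded independent terms plus a remainder of arbitrarily small mean absolute value. Thus $T-r(\pi_N,d_N)\to0$ in probability under the first prior, and $T-r(\pi'_N,d_N)\to0$ under the second.

For large $N$, an interval of length at most $L<\Gamma$ cannot come within $(\Gamma-L)/3$ of both risks. The probabilities in (ii), averaged over each of the two priors, therefore add to at most $1+o(1)$. ◇

## 4 General Parametric Sets

Let $\mathcal A=\Theta$, and use the expected codelength as the loss:

$$\ell(\vartheta,b)=-\int p_\vartheta\log p_b .$$

Then (3.1) is the description complexity of the fitted model, as in Definition 5.1 of [3]. The estimator may take values in any model set $S_m\subset\Theta^N$, and $\theta$ need not belong to that set.

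**Theorem 4.1** Let $\Theta$ be a compact metric space. Suppose that the densities are positive, that $\vartheta\mapsto p_\vartheta$ is injective and continuous in $L^1$, and that $\ell$ is finite and continuous on $\Theta^2$. Then the following are equivalent.

(a) Mixtures are identifiable: $P_\pi=P_{\pi'}$ implies $\pi=\pi'$ for probability measures on $\Theta$.

(b) For every sequence of estimators, the description complexity has confidence intervals whose length tends to zero and whose confidence probability tends to one, uniformly in $\theta$.

**Proof** For Assumption 2, let $\xi$ be the cell containing $\vartheta$ in a fine finite partition of $\Theta$.

For Assumption 1, take $K(y,\cdot)=P_{\vartheta_0}$ with $\vartheta_0$ fixed. Suppose that $P_{\vartheta_n}(B_n)\to0$. Along a subsequence $\vartheta_n\to\vartheta$, so $P_\vartheta(B_n)\to0$. Positivity of the densities then gives $P_{\vartheta_0}(B_n)\to0$. This proves the first inequality in Assumption 1, and the same argument for product measures proves the second. By Theorem 3.4, (b) is equivalent to $\Gamma=0$.

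Assume (a), and let $\|P_{\pi_n}-P_{\pi'_n}\|_1\to0$. Along a subsequence, $\pi_n$ and $\pi_n'$ converge weakly. Their limits have the same mixture, so the limits are equal. The functions $\vartheta\mapsto r(\delta_\vartheta,d)$ are bounded and equicontinuous, uniformly in $d$. Hence $\sup_d|r(\pi_n,d)-r(\pi'_n,d)|\to0$ along the subsequence, which shows that $\Gamma=0$.

Conversely, let $\Gamma=0$, and let $\mathcal K$ be the space of finite signed measures $\mu$ with $P_\mu=0$. Each such measure has total mass zero, so it is a multiple of a difference of two probability measures. Therefore $r(\mu,d)=0$ for every rule $d$.

Compare the rule which equals $b$ on a set $B$ and $b'$ elsewhere with the constant rule $b'$. We obtain

$$\int\big(\ell(\vartheta,b)-\ell(\vartheta,b')\big)P_\vartheta(B)\,\mu(d\vartheta)=0\qquad\text{for all }B .$$

So $\mathcal K$ is invariant under multiplication by $\ell(\cdot,b)-\ell(\cdot,b')$. For $b\neq b'$ this function is negative at $b$ and positive at $b'$, because Kullback–Leibler distances of distinct laws are positive. These functions therefore separate points.

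By the Stone–Weierstrass theorem, $\mathcal K$ is invariant under multiplication by every continuous $f$. Hence $\int f\,d\mu=0$ for all such $f$, and $\mu=0$. ◇

For example, (a) holds for Poisson data with means in a compact subinterval of $(0,\infty)$, since the mixture determines all moments of $e^{-\vartheta}\pi(d\vartheta)$. It fails for binomial data with a fixed number of trials and success probabilities in a nondegenerate compact subinterval of $(0,1)$, since only finitely many moments are determined.

## 5 Signal Denoising in Non-Gaussian Noise

### 5.1 Problem Formulation

Consider

$$Y_i=\bar y_i+w_i,$$

where $\bar y\in\mathbb R^N$ is arbitrary. The noise is IID with a known density $q$, zero mean and variance $\sigma_w^2<\infty$. We assume that $q$ is positive almost everywhere on the line, or positive almost everywhere on a half-line and zero off it. The vector $\bar y$ may be the noiseless output of a linear system with a given input.

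For any measurable estimator $\hat y(Y)\in\mathbb R^N$, the data error and the reconstruction error are

$$x=\frac1N\|Y-\hat y\|^2,\qquad z=\frac1N\|\bar y-\hat y\|^2 .$$

For Gaussian model sets with fixed variance, the description complexity is an affine function of $z$. This is the criterion in Theorem 5.1.2 of [3]. With $v=\hat y-Y$,

$$z=x+\frac2N\sum_iv_iw_i+\frac1N\sum_iw_i^2. \tag{5.1}$$

The first term is observed, and the last converges to $\sigma_w^2$. For the middle term we use Theorem 3.4 with $\Theta=\mathbb R$, $\mathcal A=[-1,1]$ and $\ell(\vartheta,y,b)=b(y-\vartheta)$.

Assumption 2 follows by rounding $y-\vartheta$ to a finite grid. For Assumption 1, let $K$ add an independent exponential variable, with its sign reversed if the support is a left half-line. Then $X'$ stays in the support of $X$. The pair $(X,X')$ has a positive density on the part of the squared support on one side of the diagonal. This gives both inequalities for a fixed $\vartheta$, and translation invariance makes them uniform.

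Write $\hat f(t)=\int e^{itw}f(w)\,dw$, $\varphi=\hat q$ and $h(w)=wq(w)$. Then $\varphi'=i\hat h$, and

$$\Gamma=\lim_{\epsilon\downarrow0}\sup\big\{\|(\pi-\pi')*h\|_1:\ \|(\pi-\pi')*q\|_1\le\epsilon\big\}. \tag{5.2}$$

By (5.1) and Theorem 3.4, for the class of estimators with $\max_i|\hat y_i-Y_i|\le D$, the optimal limiting length of an interval for $z$ is exactly $2D\Gamma$.

### 5.2 Subspace Comparison and Its Extension to Arbitrary Estimators

**Lemma 4** Suppose that $\int(1+|w|)|f(w)|\,dw<\infty$ and that $\hat f$ vanishes at every real zero of $\varphi$. Then $\inf_{\kappa\in L^1}\|f-\kappa*q\|_1=0$.

**Proof** In Appendix B. ◇

For every $\kappa$ and all probability measures $\pi,\pi'$,

$$\|(\pi-\pi')*f\|_1\le2\|f-\kappa*q\|_1+\|\kappa\|_1\,\|(\pi-\pi')*q\|_1 . \tag{5.3}$$

So, for $f$ as in Lemma 4, the left side tends to zero whenever $\|(\pi-\pi')*q\|_1$ does.

**Theorem 5.2** For the noise of Section 5.1 the following are equivalent.

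(a) The characteristic function has no simple real zero: $\varphi(t)=0$ implies $\varphi'(t)=0$.

(b) There is a sequence $\epsilon_N\to0$ such that every estimator has a statistic $\hat z(Y)$ with

$$\inf_{\bar y}\Pr\big(|z-\hat z|\le\epsilon_N(1+\sqrt x)\big)\ge1-\epsilon_N .$$

(c) For every fixed $M$ and any $M$ sequences of estimators, with errors $z_1,\dots,z_M$, there is a selection rule $m^*(Y)$ such that

$$\frac{1+z_{m^*}}{1+\min_mz_m}\to1\quad\text{in probability, uniformly in }\bar y .$$

If $t$ is a simple zero, then (c) fails for two fixed smooth coordinatewise estimators. For every selection rule there are signals for which, with probability at least $1/2-o(1)$, the selected error exceeds the other by at least $\pi|\varphi'(t)|-o(1)$.

**Proof** *(a) implies (b).* Lemma 4 applies to $h$, so (5.2) and (5.3) give $\Gamma=0$. Let $\delta_N>0$ be the sequence of Theorem 3.4(i), and put $B=\delta_N^{-1/2}$.

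Let $e=v/\sqrt x$, with $e=0$ if $x=0$. Then $\|e\|^2\le N$. Apply Theorem 3.4 to

$$a_i=\frac{e_i}{B}\,1\{|e_i|\le B\},$$

and call the resulting statistic $g$. At most $N/B^2$ coordinates have $|e_i|>B$. By the Cauchy–Schwarz inequality their contribution satisfies

$$\Big|\frac1N\sum_{|e_i|>B}e_iw_i\Big|^2\le\frac1N\sum_{|e_i|>B}w_i^2\le\frac1B+\frac1N\sum_iw_i^2\,1\{w_i^2>B\}.$$

The right side tends to zero in mean, and does not depend on the signal or the estimator. Since $B\delta_N\to0$, the statistic $Bg$ estimates $\frac1N\sum_ie_iw_i$ consistently, and uniformly so. By (5.1), statement (b) holds with

$$\hat z=x+2B\sqrt x\,g+\sigma_w^2 .$$

*(b) implies (c).* We have $\sqrt x\le\sqrt z+\|w\|/\sqrt N$. Thus (b) gives $(1+\hat z_m)/(1+z_m)\to1$ uniformly in probability, for each of the $M$ estimators. Select the one with the smallest $\hat z_m$.

*(c) implies (a).* Let $t$ be a simple zero, so $t\ne0$ and $\hat h(t)\ne0$. Define

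$$d(y)=\frac{\operatorname{Re}\big(e^{-ity}\hat h(t)\big)}{|\hat h(t)|},\qquad \hat y_i^{\pm}=Y_i\pm d(Y_i).$$

A direct calculation gives

$$E[w_1\,d(\vartheta+w_1)]=|\varphi'(t)|\cos t\vartheta. \tag{5.4}$$

Let $I$ be an interval consisting of whole periods of $\cos t\vartheta$, with $|I|\ge N^2$. Let $\mu_+$ and $\mu_-$ be the priors with densities $\frac{\pi}{|I|}(\cos t\vartheta)_\pm1_I(\vartheta)$, formed from the positive and negative parts of the cosine. Because $\varphi(t)=0$,

$$(\mu_+-\mu_-)*q\,(y)=\frac\pi{|I|}\int q(w)\cos\big(t(y-w)\big)\big[1_I(y-w)-1_I(y)\big]\,dw .$$

The $L^1$ norm of this function is at most $2\pi E|w_1|/|I|$. The laws of $Y$ under the two product priors are therefore at distance $O(1/N)$.

On the other hand, by (5.4) and the Chebychev inequality,

$$z^+-z^-=\frac4N\sum_iw_i\,d(Y_i)\ \longrightarrow\ \pm\pi|\varphi'(t)|$$

in probability under the product of $\mu_\pm$. The better estimator is thus different under the two priors. Any rule selects the worse one with probability at least $1/2-o(1)$ under one of them. Both errors are at most $(1+\|w\|/\sqrt N)^2$, so (c) fails. ◇

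### 5.3 Examples

The characteristic function has no real zero for Laplace, logistic and centered gamma noise, or for Student noise with more than two degrees of freedom. In these cases the theorem provides bounds for every estimator.

Gaussian noise plus an independent uniform error has simple zeros, so (b) and (c) fail. With a triangular error all the zeros are double, and (b) and (c) hold. More generally, the average of two independent measurements has characteristic function $\varphi(t/2)^2$, which always satisfies (a). The role of double zeros resembles that of triangular dither in quantization theory.

The failure requires signals of growing amplitude. If $\Theta$ is a compact interval, then $(\pi-\pi')*q=0$ makes the entire function $\widehat{\pi-\pi'}$ vanish near the origin, so $\pi=\pi'$. The compactness argument in Theorem 4.1 then gives $\Gamma=0$.

**Binary interference.** Here $\Gamma$ is positive and can be calculated. Let $\phi$ be the standard normal density, let $b>0$, and take

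$$q(w)=\tfrac12\big(\phi(w-b)+\phi(w+b)\big).$$

We show that

$$\Gamma=2b\int_0^{2b}\Big|\sum_{k\in\mathbb Z}(-1)^k\phi(y-b-2bk)\Big|\,dy. \tag{5.5}$$

Let $f_0$ be $b$ times the alternating sum in (5.5), restricted to $[0,2b]$. At a zero of $\varphi(t)=e^{-t^2/2}\cos bt$ we have $e^{2ibt}=-1$, and so

$$\hat f_0(t)=b\,e^{ibt-t^2/2}=\hat h(t).$$

By Lemma 4 and (5.3), $h$ can be replaced by $f_0$ in (5.2). Hence $\Gamma\le2\|f_0\|_1$.

For the reverse inequality take $\pi-\pi'=\frac1n\sum_{k=0}^{2n-1}(-1)^k\delta_{2bk}$. Its convolution with $q$ telescopes and has norm at most $1/n$. Its convolution with $f_0$ has norm $2\|f_0\|_1$, because the translates of $f_0$ do not overlap. This proves (5.5).

## 6 Conclusion and Future Work

Under Assumptions 1 and 2, the limiting accuracy of quality evaluation for arbitrary estimators is determined by one observation, through (3.2). For compact parametric families, consistent evaluation is equivalent to identifiability of mixtures. For the additive noise of Section 5.1, it is equivalent to the absence of simple zeros of the characteristic function. In both cases no relation between the true model and the model sets is assumed.

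The statistic $g$ is obtained from a minimax theorem, and an efficient way of calculating it remains to be found. Our argument gives no explicit rate, so for fixed subspaces in Gaussian noise the bounds of [3] remain the sharper ones. The positive results also do not cover noise of bounded support, an unknown noise law, or dependent observations.

## Appendix A: Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Choose $\epsilon\in(0,1)$ for which the supremum in (3.2) is at most $\Gamma+\beta$. Put $D=\|P_\rho-P_{\rho'}\|_1$, so that $|\rho(\Theta)-\rho'(\Theta)|\le D$.

If $D\ge\epsilon\rho(\Theta)/2$, the difference of the risks is at most $C(2\rho(\Theta)+D)\le C(4/\epsilon+1)D$.

Otherwise both masses are positive. Rescale $\rho'$ to have mass $\rho(\Theta)$. This changes its risk by at most $CD$, and the distance between the mixtures becomes at most $2D<\epsilon\rho(\Theta)$. Dividing by $\rho(\Theta)$ and using the choice of $\epsilon$ completes the proof. ◇

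### A.2 Proof of Lemma 2

Let $Y'$ be obtained from $Y$ by passing $Y_J$ through $K$. By Assumption 1, the law of $X'$ has a density $f_\vartheta$ relative to $P_\vartheta$. Since $P_\vartheta(f_\vartheta>B)\le1/B$,

$$E_\vartheta\big[f_\vartheta(X)1\{f_\vartheta(X)>B\}\big]\le\omega(1/B).$$

Given $\theta$, the law of $Y'$ has density $\frac1N\sum_if_{\theta_i}(y_i)$ relative to the law of $Y$. The terms are independent with mean one. Truncating them at $B$ shows that the $L^1$ distance between the laws of $(\theta,Y')$ and $(\theta,Y)$ is at most

$$\tau_N=\inf_{B>0}\big(B/\sqrt N+2\omega(1/B)\big),$$

which tends to zero.

Given $Y$, the vector $Y'$ is independent of $\theta$. By orthogonality,

$$E\|\Phi(\theta,Y)-m(Y')\|^2=E\|\Phi(\theta,Y)-m(Y)\|^2+E\|m(Y)-m(Y')\|^2 .$$

On the left, replacing $\Phi(\theta,Y)$ by $\Phi(\theta,Y')$ changes the value by at most $8\gamma$. Then replacing the law of $(\theta,Y')$ by that of $(\theta,Y)$ changes it by at most $16\tau_N$. The result is the first term on the right. Therefore

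$$E\|m(Y)-m(Y')\|^2\le8\gamma+16\tau_N. \tag{A.1}$$

Fix $\epsilon>0$ and condition on $\theta$, $J$ and $(Y_i)_{i\ne J}$. Consider the set of pairs of values of coordinate $J$ for which the two values of $m$ differ by more than $\epsilon$. This set is symmetric.

By (A.1), its conditional probability under $(Y_J,Y'_J)$ tends to zero in mean. By the second inequality of Assumption 1, so does its conditional probability under $(Y_J,Y^*_J)$. Since $\|m\|\le2$ and $\epsilon$ is arbitrary, the lemma follows. All the bounds used are uniform in the prior and in $\Phi$. ◇

### A.3 Proof of Lemma 3

Let $\mathcal F$ be generated by $(Y,\xi_S)$, and put

$$H(S)=E\|V-E[V\mid\mathcal F]\|^2\in[0,1],\qquad D_i=E[V\mid\mathcal F,\xi_i]-E[V\mid\mathcal F].$$

Then $H(S)-H(S\cup\{i\})=E\|D_i\|^2$. By the conditional Cauchy–Schwarz inequality,

$$\big\|\operatorname{Cov}(V,1\{\xi_i=j\}\mid\mathcal F)\big\|^2=\big\|E[D_i1\{\xi_i=j\}\mid\mathcal F]\big\|^2\le E\big[\|D_i\|^21\{\xi_i=j\}\mid\mathcal F\big].$$

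Summing over $j$ and averaging over $i$ gives

$$E\|\operatorname{Cov}(V\mid\mathcal F)\|_F^2\le\frac1N\sum_i\big(H(S)-H(S\cup\{i\})\big).$$

Start with $S$ empty. As long as the left side exceeds $\eta^2$, adding some index reduces $H$ by more than $\eta^2$. This can happen at most $\eta^{-2}$ times. ◇

## Appendix B: Proof of Lemma 4

The Cauchy–Schwarz inequality with weight $1+w^2$, together with Plancherel's theorem, gives an absolute constant $C_0$ with

$$\|f\|_1\le C_0\big(\|\hat f\|_2+\|\hat f'\|_2\big). \tag{B.1}$$

In particular, every compactly supported $C^1$ function is the transform of an integrable function.

Convolve $f$ with an approximate identity whose transform is smooth and compactly supported. This changes $f$ arbitrarily little in $L^1$ and preserves the zeros of $\hat f$. We may therefore assume that $G=\hat f$ is $C^1$ with compact support.

Let $\chi$ be smooth with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put

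$$G_\epsilon=G\,\chi(|G|^2/\epsilon^2).$$

Then $|G_\epsilon|\le|G|$ and $|G'_\epsilon|\le C_1|G'|$, with $C_1$ independent of $\epsilon$. As $\epsilon\to0$, $G_\epsilon\to G$ everywhere. Also $G_\epsilon'\to G'$, except at points where $G=0$ and $G'\neq0$. Those points are isolated zeros, so there are countably many of them. By dominated convergence and (B.1), the inverse transform of $G_\epsilon$ converges to $f$ in $L^1$.

The support of $G_\epsilon$ is a compact subset of $\{|G|\ge\epsilon\}$, on which $\varphi$ has no zero. Hence $G_\epsilon/\varphi$ is $C^1$ with compact support, and equals $\hat\kappa_\epsilon$ for some $\kappa_\epsilon\in L^1$. The inverse transform of $G_\epsilon$ is $\kappa_\epsilon*q$, which proves the lemma. ◇
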